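\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tW}{\widetilde W}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\begin{frontmatter}

\title{The Likelihood and Severity of Braess' Paradox\\ in a Large Random Traffic Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Valiant and Roughgarden proved that, for a suitably chosen total flow, a large random network has a set of links whose closure reduces the travel time by a constant factor. This does not say how likely a single link is to cause Braess' paradox, or how large the factor is. We answer both questions for Erd\H{o}s--R\'enyi networks with $n$ interior nodes, link probability $p$, one origin--destination pair and total flow $qnp$, for every fixed $q>0$. The travel time functions are linear and independent. The free flow times have a bounded density that is positive and Lipschitz at zero, and the delay parameters are bounded away from zero and infinity.

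For fixed $p$, the effect of almost every link is determined, to leading order, by the four-node network that it forms with the origin and the destination. If the delay parameters have no atoms, the proportion of used links that cause the paradox converges to an explicit limit, and every number in $(0,1)$ occurs as such a limit. If $p$ converges and $np/\log n\to\infty$, the ratio of the travel time in the whole network to that in its best subnetwork converges to the value of a variational formula. In light traffic this value tends to $\sqrt{8/(4+\pi)}=1.058\ldots$ for all admissible distributions.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Drivers in a congested network choose their routes independently, and each of them tries to arrive as early as possible. The usual model of the outcome is the user equilibrium \cite{War,Bec}, in which only quickest routes are used. Braess \cite{Bra} found a four-node network where the opening of a link makes the journey longer for everybody.

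Pas and Principio \cite{Pas} determined the total flows for which this happens in the symmetric four-node network. Zverovich and Avineri \cite{ZA} did the same for arbitrary linear travel time functions. They also introduced the \emph{pseudo-paradox}, where a new link leaves the travel time unchanged on an interval of total flows, and suggested that it is more common than Braess' paradox. They asked for conditions for the paradox in networks with complex topology.

Their study was motivated by two results on large networks. Steinberg and Zangwill \cite{Ste} concluded, under assumptions on the routes in use, that the paradox is about as likely as not. Valiant and Roughgarden \cite{Val} considered Erd\H{o}s--R\'enyi networks with random linear travel times. They proved that, for a suitable total flow, the closure of many links at once improves the travel time by a factor bounded away from one. Chung and Young \cite{CY} extended this to logarithmic average degree, and Chung, Young and Zhao \cite{CYZ} to expanders. Finding the best subnetwork is NP-hard in general \cite{Rou}, but Fotakis, Kaporis, Lianeas and Spirakis \cite{FKLS} gave approximation schemes for random networks. As far as we know, the limit of the best improvement factor has not been determined.

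These results on random networks concern sets of links, whereas a planner usually opens or closes one. The probability that one link causes the paradox has been estimated for the four-node network \cite{Zve,MZ}. Lu and Miller \cite{LM} characterised the links that can cause it in a uniform grid. Computations on city maps \cite{Cal} indicate that it affects a few per cent of the roads and is strongest at intermediate demand. In random graphs, single links have been studied for the spectral gap \cite{ERS} and for Kemeny's constant \cite{Bod}, but we are not aware of a corresponding result for traffic equilibria.

In this paper both problems are solved in the model of \cite{Val}, at every total flow proportional to the average degree. We work under assumption (A) of Section 2, which requires a density for the free flow times. The lower bound in \cite{Val} does not need one.

For a fixed link probability, Theorem \ref{T1} gives the change of travel time caused by a link $bc$. To leading order, it depends only on this link and on the four links joining $b$ and $c$ to the origin and the destination. Thus the data of the non-symmetric four-node network of \cite{ZA} decide the local behaviour of the large network, although the criterion differs from the one for four nodes in isolation. Theorem \ref{T2} gives the limiting proportion of paradoxical links when the delay parameters have no atoms. It also confirms, in this model, the suggestion about the pseudo-paradox. The proportion need not be near one half: it can be any number between 0 and 1. Theorem \ref{T3} gives the limit of the best improvement factor when the link probability converges and the average degree grows faster than $\log n$. Theorem \ref{T4} evaluates this limit in light traffic.

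Several ideas come from earlier work. In \cite{Val} it is shown that all interior nodes are reached at nearly the same time, and the network is improved by grouping the nodes according to their links to the terminals. The comparison with a network whose interior links are free appears in \cite{FKLS}. Linearising an equilibrium as an electrical network is standard \cite{Ste,DN,KW}, as are our arguments about expansion. The new steps are a description of the node times on the scale $n^{-1/2}$, where individual links are decided, and a bound for all subnetworks that matches the best grouping.

The model is defined in Section 2, and its equilibria are described in Section 3. The main theorems are stated in Section 4. Section 5 treats light and heavy traffic and gives an example. The theorems are proved in Section \ref{Proof}.

\section{A Random Network Configuration and Notation}

The network $N_n$ has an origin $a$, a destination $d$ and a set $V$ of $n$ \emph{interior} nodes. Each pair of nodes other than $\{a,d\}$ is joined by a two-way link with probability $p$, independently. Links at $a$ or $d$ are \emph{terminal}, and the others are \emph{interior}. A flow $f$ crosses the link $uv$ in time $\al_{uv}+\be_{uv}f$. The pairs $(\al_{uv},\be_{uv})$ are independent copies of a pair $(\al,\be)$, about which we always assume the following.

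\begin{itemize}
\item[(A)] The free flow time $\al$ and the delay parameter $\be$ are independent. The variable $\al\ge0$ has a bounded density $\phi$, with $\phi(0)>0$ and $\phi(x)=\phi(0)+O(x)$ as $x\to0$. The variable $\be$ lies in a fixed interval $[\be_-,\be_+]\subset(0,\infty)$.
\end{itemize}

We write $g=1/\be$ and $x_+=\max\{x,0\}$, and we put $\al_{uv}=\infty$ for an absent link. The total flow is $Q=qnp$, where $q>0$ is fixed. The travel time at equilibrium in a network $N$ is $T(N)$. The abbreviation `whp' means with probability tending to one as $n\to\infty$. Implied constants may depend on $q$, on the distributions and, when it is fixed, on $p$.

Define $h>0$ and three further parameters by
$$
\E[g(h-\al)_+]=q,\qquad \gamma=\E[g;\,\al<h],\qquad \kappa=\tfrac12\phi(0)\,\E g,\qquad \delta=(\kappa np)^{-1/2}.
$$
For $v\in V$, the flows that cross its terminal links in time $x$ are
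$$
X_v(x)=g_{av}(x-\al_{av})_+,\qquad Y_v(x)=g_{vd}(x-\al_{vd})_+ .
$$
The \emph{surplus} of $v$ and its rate of change are
$$
S_v=X_v(h)-Y_v(h),\qquad R_v=X_v'(h)-Y_v'(h).
$$
A terminal link is \emph{open} if its free flow time is less than $h$.

\subsection*{Parameters for a single link}

Let $p$ be fixed and let $(S,R)$ be distributed as $(S_v,R_v)$. This pair is bounded, it has the same law as $(-S,-R)$, and $\Pb(S\ne0)>0$. The next definitions make sense for any pair with these three properties. For $s\ge0$, put
$$
G(s)=\Pb(S>s),\qquad U(s)=\E[R;\,S>s],\qquad D(s)=\Bigl(D_0^2+\int_0^s(1-2G)\Bigr)^{1/2}.
$$
Here $D_0>0$ is the root of
\begin{equation}\label{D0}
D_0=\int_0^\infty \frac{G(s)}{D(s)}\,ds .
\end{equation}
There is exactly one root, since the right-hand side is positive, continuous and decreasing in $D_0$. As $D(s)\sim\sqrt s$, we may also define
$$
\bar U=\frac{\int_0^\infty UD^{-3}}{\int_0^\infty D^{-3}},\qquad
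w(s)=\int_0^s\frac{1}{2D},\qquad m(s)=\int_0^s\frac{\bar U-U}{2D^3}.
$$
Note that $m(0)=m(\infty)=0$. Extend $D$ to an even function and $w,m$ to odd functions, and let
$$
W=w(S),\qquad Z=\frac{R}{2D(S)}+m(S).
$$
These variables are bounded. The numbers $W_v,Z_v$ are obtained from $S_v,R_v$ in the same way. By analogy with \cite{ZA}, the \emph{Braess number} of two interior nodes is
$$
\B_{bc}=(W_b-W_c)(Z_c-Z_b).
$$
It is a function of the four links $ab$, $bd$, $ac$ and $cd$. With an independent copy $(\tW,\tZ)$ of $(W,Z)$ and $\B=(W-\tW)(\tZ-Z)$, we put
$$
\omega=\E|W-\tW|,\qquad \PP(q)=\frac1\omega\,\E\bigl[\,|W-\tW|;\ \B>0\,\bigr].
$$

\subsection*{Parameters for the best subnetwork}

Now let $p\to p_0\in[0,1]$ and $np\to\infty$. Let $X$ and $Y$ be independent copies of the function $x\mapsto g(x-\al)_+$. For a bounded measurable $\Lambda$ with $\Lambda(0,0)=0$, write
$$
\av{\Lambda}=p_0\,\E\Lambda(X,Y)+(1-p_0)\,\E[\Lambda(X,0)+\Lambda(0,Y)].
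$$
By Chebyshev's inequality,
\begin{equation}\label{LLN}
\frac1{np}\sum_{v\in V}\Lambda(X_v,Y_v)\to\av{\Lambda}\quad\text{in probability}.
\end{equation}
For $T>0$ and an arbitrary function $\mu:[0,T]\to[0,1]$, let
$$
\Lambda_\mu(X,Y)=\sup_{0\le x\le T}\bigl\{\mu(x)X(x)+(1-\mu(x))Y(T-x)\bigr\},\qquad
q^*(T)=\inf_\mu\av{\Lambda_\mu}.
$$
The substitution $x=Ty$ shows that $q^*$ is Lipschitz, that $q^*(T)=O(T)$ and that $q^*(T)/T$ is non-decreasing. The choice $x=T/2$ gives $q^*(T)\ge\E[g(T/2-\al)_+]>0$. Hence there is a unique $T^*$ with $q^*(T^*)=q$, and $T^*\le2h$. We put
$$
\rho(q)=2h/T^* .
$$

\section{Equilibria in $N_n$ and its Subnetworks}

We use two standard descriptions of an equilibrium. Let $t_v$ be the shortest time from $a$ to $v$ at equilibrium, truncated at $T(N)$. Then $0=t_a\le t_v\le t_d=T(N)$, and the net flow from $u$ to $v$ is
$$
F_{uv}(t_v-t_u),\qquad\text{where}\quad F_{uv}(x)=\operatorname{sgn}(x)\,g_{uv}\,(|x|-\al_{uv})_+ .
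$$
Also, the equilibrium minimises the potential $\sum(\al_{uv}f_{uv}+\be_{uv}f_{uv}^2/2)$. The minimum $\Phi$ is a convex function of the total flow, and its derivative is the travel time at equilibrium; see \cite{Bec} and \cite[Proposition 3.1]{CDS}.

In Lemmas \ref{L1}--\ref{L4}, $p$ is fixed. We shall show that $t_v$ is very close to $h-\delta W_v$. The second identity in Lemma \ref{L1} is the limiting form of conservation of flow, and the third is its linearisation.

\begin{lem}\label{L1}
{\rm(a)} If $\widetilde\E$ denotes expectation over $(\tW,\tZ)$ only, then
$$
\widetilde\E|W-\tW|=D(S),\qquad \widetilde\E\bigl[(W-\tW)|W-\tW|\bigr]=S,
$$
$$
2\,\widetilde\E\bigl[|W-\tW|(Z-\tZ)\bigr]=R .
$$
{\rm(b)} If symmetric pairs $(S,R)$ converge almost surely and boundedly to a pair with $\Pb(S\ne0)>0$, then the corresponding pairs $(W,Z)$ converge in the same sense.
\end{lem}

\begin{proof}
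(a) By symmetry it is enough to consider $s\ge0$. Derivatives are taken almost everywhere. The function $\E|w(s)-W|$ has derivative $(1-2G)w'=D'$. For large $s$ it equals $w(s)$, and then $w(s)-D(s)=\int_0^\infty G/D-D_0=0$. This proves the first identity. Consequently, $\E[(w(s)-W)|w(s)-W|]$ has derivative $2Dw'=1$. It vanishes at $s=0$, which proves the second identity.

For the third, consider $H=(1-2G)m+(\bar U-U)/D$. This function is right-continuous, has locally bounded variation and tends to zero at infinity. Since $(1-2G)m'=(\bar U-U)D'/D^2$, we have
$$
dH=-2m\,dG-dU/D=2\,\E[Z;\,S\in ds].
$$
Thus $H(s)=-2\E[Z;\,S>s]$. As $\E Z=0$, the function $\E[|w(s)-W|Z]$ has derivative $Hw'$, which is also the derivative of $Dm$. Both functions vanish at zero, so they coincide. The left-hand side of the third identity is therefore $2D(S)Z-2D(S)m(S)=R$.

(b) The functions $G$ and $U$ converge almost everywhere, are uniformly bounded and vanish outside a common bounded interval. The right-hand side of (\ref{D0}) converges for each value of $D_0$, so the roots converge. Hence $\bar U$ converges, and $D,w,m$ converge locally uniformly.
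\end{proof}

Put $\ep=n^{-1/5}$ and $\zeta=n^{-1/4}\log n$, and fix $\eta>0$ with $\Pb(W\ge3\eta)>0$. Let $V_0$ be the set of interior nodes with a terminal link whose free flow time is within $\ep$ of $h$. An interior link $uv$ is
\begin{itemize}
\item \emph{short} if $\al_{uv}\le(2\max|W|+1)\delta$;
\item \emph{borderline} if $\bigl|\al_{uv}-\delta|W_u-W_v|\bigr|\le\ep\delta$;
\item \emph{firm} if $\al_{uv}\le\eta\delta$ and $|W_u-W_v|\ge3\eta$.
\end{itemize}
A terminal link is \emph{firm} if its free flow time is at most $h/4$. For $u,v\in V$, let $k^0_{uv}=g_{uv}$ if $\al_{uv}<\delta|W_u-W_v|$, and $k^0_{uv}=0$ otherwise.

\begin{lem}\label{L2}
Whp the following statements hold.
\begin{itemize}
\item[(a)] Uniformly in $v\in V$, with sums over $u\in V\setminus\{v\}$,
$$
\sum F_{vu}\bigl(\delta(W_v-W_u)\bigr)=S_v+O(\zeta),
$$
$$
\delta\sum k^0_{uv}=2D(S_v)+O(\zeta),\qquad \delta\sum k^0_{uv}(Z_v-Z_u)=R_v+O(\zeta).
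$$
\item[(b)] We have $|V_0|=O(\ep n)$. Every interior node has $O(\sqrt n)$ short links, and $O(\ep\sqrt n)$ of them are borderline or have their other end in $V_0$.
\item[(c)] The sums of $X_v(h)$ and of $Y_v(h)$ over $V$ are $Q+O(\zeta n)$. The sums of $X'_v(h)$ and of $Y'_v(h)$ are $\gamma np+O(\zeta n)$. Both $a$ and $d$ have $\Omega(n)$ firm links.
\item[(d)] Every $A\subset V$ with $|A|\le n/2$ is joined to $V\setminus A$ by $\Omega(\sqrt n\,|A|)$ firm links.
\end{itemize}
\end{lem}

\begin{proof}
Part (c) and the bound on $|V_0|$ follow from Hoeffding's inequality. Now condition on the terminal links. For bounded $x$, assumption (A) gives
$$
\E F_{uv}(\delta x)=\frac{x|x|}{n}+O(\delta^3),\qquad
\delta\,\E[g_{uv};\,\al_{uv}<\delta|x|]=\frac{2|x|}{n}+O(\delta^3).
$$
So the conditional means of the three expressions in (a) are, up to $O(\delta)$, the empirical averages corresponding to Lemma \ref{L1}(a). By Hoeffding's inequality and a union bound, whp they are all within $O(\zeta)$ of the stated values. Each expression is a sum of independent terms of size $O(\delta)$, which are non-zero with probability $O(\delta)$. Its variance is $O(n^{-1/2})$, so Bernstein's inequality and a union bound give (a). The counts in (b) have conditional means $O(\sqrt n)$ and $O(\ep\sqrt n)$, and Chernoff's bound applies.

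For (d), let $A_\pm=\{v:\pm W_v\ge3\eta\}$. Whp both sets have at least $\sigma n$ nodes, for a constant $\sigma>0$. Call a pair \emph{distant} if $|W_u-W_v|\ge3\eta$. Every node is distant from all of $A_+$ or from all of $A_-$, and all pairs between $A_+$ and $A_-$ are distant. Let $e$ be the number of distant pairs between $A$ and $V\setminus A$, and let $x_\pm=|A\cap A_\pm|/|A_\pm|$. Then $|x_+-x_-|\le e/(\sigma n)^2$. Comparing each $1_A(v)$ with $x_+$ or $x_-$, as appropriate, we obtain
$$
|A|\le\sum_{v\in V}|1_A(v)-x_+|\le\frac{2e}{\sigma n}+\frac{e}{\sigma^2n}.
$$
Thus $e=\Omega(n|A|)$. Distant pairs are firm links independently, with probability $\Omega(n^{-1/2})$. Hence (d) fails for $A$ with probability $\exp(-\Omega(\sqrt n|A|))$, and there are at most $n^j$ sets of size $j$.
\end{proof}

For symmetric weights $k_{uv}\ge0$ on the pairs of nodes, with $k_{ad}=0$, write $Ly(v)=\sum_uk_{uv}(y_v-y_u)$. The weights are \emph{admissible} if they are at most $1/\be_-$, and are at least $1/(2\be_+)$ on all firm links except possibly one. From now on $n$ is sufficiently large.

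\begin{lem}\label{L3}
Assume the conclusions of Lemma \ref{L2}, and let the weights be admissible. Suppose that $|Ly(v)|\le\xi$ for $v\in V$ and that $|Ly(a)|,|Ly(d)|\le\xi n$. Then any two values of $y$ differ by $O(\xi)$, and any two values on $V$ differ by $O(\xi\delta\log n)$.
\end{lem}

\begin{proof}
Let $M=\max_Vy-\min_Vy$. If $y_a>\max_Vy$, then $Ly(a)\ge\Omega(n)(y_a-\max_Vy)$ by Lemma \ref{L2}(c). This and three similar estimates show that $y_a$ and $y_d$ lie within $O(\xi)$ of the interval $[\min_Vy,\max_Vy]$. Hence there is $\xi'=O(\xi+M)$ such that
$$
\Bigl|\sum_{u\in V}k_{uv}(y_v-y_u)\Bigr|\le\xi'\qquad(v\in V).
$$
Let $A=\{v\in V:y_v\ge x\}$, where $1\le|A|\le n/2$. Summation over $A$ gives
$$
\sum_{v\in A,\ u\in V\setminus A}k_{uv}(y_v-y_u)\le\xi'|A|,
$$
and all terms are non-negative. By Lemma \ref{L2}(d), there are $\Omega(\sqrt n|A|)$ firm links leaving $A$ along which $y$ falls by $O(\xi'\delta)$. By Lemma \ref{L2}(b), they reach $\Omega(|A|)$ nodes outside $A$. So lowering $x$ by $O(\xi'\delta)$ multiplies $|A|$ by at least a constant greater than one.

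It follows that more than half of the nodes have values within $O(\xi'\delta\log n)$ of the maximum. The same holds for the minimum. Thus $M=O((\xi+M)\delta\log n)$, and the result follows because $\delta\log n\to0$.
\end{proof}

Let $t^0_a=0$, $t^0_d=2h$ and $t^0_v=h-\delta W_v$ for $v\in V$. Given two vectors of node times, the \emph{secant weight} of a link $uv$ is the slope of the chord of $F_{uv}$ between the two time differences across the link. If these coincide, we take the right derivative.

\begin{lem}\label{L4}
Assume the conclusions of Lemma \ref{L2}. Delete, add or alter at most one interior link of $N_n$, keeping its delay parameter in $[\be_-,\be_+]$. Let $t$ be the node times at equilibrium for any total flow in $[Q-1,Q+1]$, and let $y=t-t^0$. Then $|y_u-y_v|<\ep$ for all nodes $u,v$, and $|y_u-y_v|<\ep\delta$ for $u,v\in V$.
\end{lem}

\begin{proof}
Take the secant weights for $t$ and $t^0$. The function $F_{uv}$ has slope $g_{uv}$ outside $[-\al_{uv},\al_{uv}]$ and slope zero inside. On a firm link $|t^0_u-t^0_v|\ge3\al_{uv}$, so every chord starting there has slope at least $g_{uv}/2$. Hence the weights are admissible.

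Consider the flows $F_{uv}(t^0_v-t^0_u)$. The net inflow to $v\in V$ through its terminal links is $S_v+O(\delta)$. By Lemma \ref{L2}(a), the net outflow through its interior links is $S_v+O(\zeta)$, since the modified link contributes $O(\delta)$. By Lemma \ref{L2}(c), the flows out of $a$ and into $d$ are $Q+O(\zeta n)$. Subtracting the exact conservation equations for $t$, we see that Lemma \ref{L3} applies to $y$ with $\xi=O(\zeta)$. Finally, $\zeta\log n=o(\ep)$.
\end{proof}

The last lemma is less precise, but it covers sparse networks and their subnetworks. It says that a large group of interior nodes behaves like one node.

\begin{lem}\label{L5}
Let $p\to p_0$ and $np/\log n\to\infty$. Put each $v\in V$ into a set $V'$ independently, with probability $J(X_v,Y_v)$, where $J$ is a fixed measurable function bounded away from zero. Let $A(x)=\av{JX(x)}$ and $B(x)=\av{JY(x)}$. For fixed $q'>0$, the travel time at equilibrium for the total flow $q'np$ in the subnetwork induced by $V'\cup\{a,d\}$ tends in probability to $A^{-1}(q')+B^{-1}(q')$.
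\end{lem}

\begin{proof}
Both $A$ and $B$ increase continuously and strictly from $0$ to $\infty$. Contract $V'$ to one node. By the law of large numbers, as in (\ref{LLN}), the contracted network has the stated limiting travel time, which is continuous in $q'$. Its minimum potential $\Phi_0$ is at most the minimum potential $\Phi$ of the subnetwork. We claim that, for each fixed $q'$,
\begin{equation}\label{pot}
\Phi(q'np)\le\Phi_0(q'np)+o(np)\quad\text{whp}.
\end{equation}
This is enough. Indeed, taking difference quotients of the two convex functions, we then find that $\Phi'(q'np)$ lies between $\Phi_0'((q'-s)np)-o(1)$ and $\Phi_0'((q'+s)np)+o(1)$ for every fixed $s\in(0,q')$.

Condition on the terminal links and on $V'$. Whp $\nu=|V'|=\Omega(n)$, and there are $O(np)$ terminal links. The links inside $V'$ with free flow time at most $\lambda=(np\log n)^{-1/2}$ form a random graph with link probability $\Delta/\nu$, where $\Delta=\Omega(np\lambda)\to\infty$. Remove from it all links at nodes of degree greater than $2\Delta$. By Markov's inequality, whp this removes $o(\Delta\nu)$ links.

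Fix $\sigma\in(0,1/6)$. By Chernoff's bound and a union bound over $2^\nu$ sets, whp every set $I$ with $\sigma\nu\le|I|\le2\nu/3$ is left by more than $\Delta|I|/5$ of the remaining links. Among the sets $I$ with $|I|\le2\nu/3$ that are left by at most $\Delta|I|/5$ links, choose a largest one, $I_0$, uniformly at random; it may be empty. Whp $|I_0|<\sigma\nu$. Since $\sigma$ is arbitrary, symmetry shows that each node of $V'$ lies in $I_0$ with probability $o(1)$.

Let $C=V'\setminus I_0$. Every non-empty $I\subset C$ with $|I|\le|C|/2$ has more than $\Delta|I|/5$ links to $C\setminus I$, since otherwise $I\cup I_0$ contradicts the choice of $I_0$. Cheeger's inequality \cite{Moh} states that a graph with edge expansion $i$ and degrees at most $\Delta'$ has second Laplacian eigenvalue at least $i^2/(2\Delta')$. So the Laplacian $L_C$ of our graph on $C$ has all its eigenvalues on zero-sum vectors in $[\Delta/100,4\Delta]$.

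Take the terminal flows $f$ of the contracted equilibrium; whp each is $O(1)$. Cancel those at $I_0$, whose sum is whp $o(np)$. Multiply the remaining flows at $a$ and at $d$ by factors $1+o(1)$ to restore the total flow. The potential grows by at most $o(np)$. The vector $r_v=f_{av}-f_{vd}$ on $C$ has sum zero, and $\|r\|_1$ and $\|r\|_2^2$ are $O(np)$. The matrix $P=\mathrm{Id}-L_C/(4\Delta)$ is symmetric and stochastic, so
$$
\|P^jr\|_1\le\min\{1,\sqrt n\,(399/400)^j\}\,\|r\|_1 .
$$
The vector $y=(4\Delta)^{-1}\sum_{j\ge0}P^jr$ satisfies $L_Cy=r$. Send the net flow $y_u-y_v$ along each link $uv$ of the graph on $C$. This restores conservation of flow, and
$$
\sum_{uv}|y_u-y_v|\le2\Delta\|y\|_1=O(np\log n),\qquad \sum_{uv}(y_u-y_v)^2=O(np/\Delta).
$$
The added potential is $O(\lambda np\log n+np/\Delta)=o(np)$, which proves (\ref{pot}).
\end{proof}

\section{Braess' Paradox in $N_n$}

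Let $b,c$ be interior nodes, named so that $W_b\ge W_c$. Let $N$ be $N_n$ with the link $bc$ removed if it is present. Let $N^+$ be $N$ together with a link $bc$ whose travel time is $\al_3+\be_3f$, where $\al_3\ge0$ and $\be_3\in[\be_-,\be_+]$. The configuration $N/N^+$ thus covers both the opening of a new link and the closure of an existing one. Braess' paradox occurs if $T(N^+)>T(N)$. The pseudo-paradox occurs if $T(N^+)=T(N)$ on an interval of total flows containing $Q$. Put
$$
\tau=W_b-W_c-\al_3/\delta .
$$

\begin{thm}\label{T1}
Assume {\rm(A)}, and fix $p\in(0,1]$ and $q>0$. Whp $|V_0|=O(n^{4/5})$, and the following hold simultaneously and uniformly for all $b,c,\al_3,\be_3$.
\begin{itemize}
\item[(a)] If $\tau<-n^{-1/5}$, then the link $bc$ is unused and the pseudo-paradox occurs. If $\tau>n^{-1/5}$, then the link is used.
\item[(b)] If $b,c\notin V_0$, then
$$
T(N^+)-T(N)=\frac{\tau_+\,(Z_c-Z_b)+O(n^{-1/6})}{\kappa\gamma\be_3(np)^2}.
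$$
\end{itemize}
\end{thm}

Apart from marginal cases, the paradox therefore occurs if and only if
$$
\al_3<\delta|W_b-W_c|\qquad\text{and}\qquad \B_{bc}>0 .
$$
A link of $N_n$ is a \emph{Braess link} if closing it alone strictly reduces the travel time. Such a link is necessarily used.

\begin{thm}\label{T2}
Assume {\rm(A)}, and fix $p\in(0,1]$ and $q>0$. Whp the number of used links in $N_n$ is
$$
\bigl(\tfrac12\phi(0)\,\omega\sqrt{p/\kappa}+o(1)\bigr)\,n^{3/2},
$$
and a proportion at least $\PP(q)-o(1)$ of them are Braess links. If $\be$ has no atoms, then the following also hold.
\begin{itemize}
\item[(a)] The proportion of Braess links among the used links tends in probability to $\PP(q)$, and $0<\PP(q)<1$.
\item[(b)] Choose the pair $\{b,c\}$ uniformly, and let $(\al_3,\be_3)$ be a new copy of $(\al,\be)$. Whp, given $N_n$, Braess' paradox occurs in $N/N^+$ with probability $(\phi(0)\,\omega\PP(q)+o(1))\,\delta$, and the pseudo-paradox occurs with probability $1-O(n^{-1/2})$.
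\end{itemize}
\end{thm}

A typical used link changes the travel time only by an amount of order $n^{-2}$. Closing many links together has a much larger effect. It is measured by the \emph{Braess ratio} $T(N_n)/\min T(N')$, where $N'$ runs over all subnetworks of $N_n$ that connect $a$ to $d$.

\begin{thm}\label{T3}
Assume {\rm(A)}, let $p\to p_0\in[0,1]$ and $np/\log n\to\infty$, and fix $q>0$.
\begin{itemize}
\item[(a)] In probability, $T(N_n)\to2h$ and $\min T(N')\to T^*$. Hence the Braess ratio tends to $\rho(q)$.
\item[(b)] For every fixed $T>T^*$, a travel time below $T$ is obtained whp by dividing $V$ into a bounded number of groups and closing all links between different groups. The group of each node is drawn with probabilities that depend only on its own terminal links.
\item[(c)] We have $\rho(q)>1$ if $p_0<1$, or $\be$ is not almost surely constant, or $\Pb(\al>h)>0$.
\end{itemize}
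\end{thm}

\begin{thm}\label{T4}
Under assumption {\rm(A)}, for every $p_0\in[0,1]$,
$$
\lim_{q\to0}\rho(q)=\sqrt{\frac{8}{4+\pi}}=1.058\ldots
$$
If $p_0=0$ and $\al$ is uniform on $[0,1]$, then $\rho(q)$ is equal to this constant for all $q\le\E g/4$.
\end{thm}

For comparison, the least total time achievable by central routing is $\Phi(2Q)/2$. Since $h$ is asymptotically proportional to $\sqrt q$ in light traffic, central routing gains the factor $3/(2\sqrt2)=1.060\ldots$ in the same limit. Closures alone therefore recover most of the loss caused by selfish routing.

\section{Light/Heavy Traffic and the Pseudo-Paradox}

In this section $p$ does not depend on $n$. In the four-node network the paradox is confined to intermediate total flows \cite{Pas,ZA}. By Theorem \ref{T2}(a), a large network with atomless delay parameters has Braess links at every $q$. Their proportion, however, vanishes at both extremes.

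\begin{cor}\label{C1}
If $\be$ has no atoms, then $\PP$ is continuous on $(0,\infty)$. Moreover, $\PP(q)=O(\sqrt q)$ as $q\to0$, and $\PP(q)\to0$ as $q\to\infty$.
\end{cor}

\begin{proof}
The proof of Theorem \ref{T2} shows that $\Pb(W\ne\tW,\ \B=0)=0$. Continuity now follows from Lemma \ref{L1}(b) and dominated convergence.

Let $q\to0$; in this paragraph the implied constants do not depend on $q$. A given terminal link is present and open with probability $r=O(h)=O(\sqrt q)$. Hence $|\bar U-U|=O(r)$. We have $dm=(\bar U-U)D^{-2}\,dw$, and Lemma \ref{L1}(a) gives $\max\{D_0,|w|\}\le D\le D_0+|w|$. Integrating from zero when $|w|\le D_0$, and from infinity otherwise, we obtain $Dm=O(r)$. Thus
$$
2D(S)Z=R+O(r).
$$
For small $r$, a node with exactly one open link has $WZ>0$, and a node with none has $W=Z=0$. So $\B>0$ requires that both nodes have an open link, or that one has two and the other none. The first case contributes at most $4r\E|W|$ to $\omega\PP$. In the second case we use
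$$
|W_v|\le w(X_v(h))+w(Y_v(h)),\qquad \E|W|\ge(1-r)\,\E w(X_v(h)),
$$
and the contribution is again $O(r)\E|W|$. Since $\omega\ge\E|W|$ by Jensen's inequality, $\PP=O(r)$.

Let $q\to\infty$. Multiplying $S$ by $\lambda>0$ multiplies $W$ by $\sqrt\lambda$ and divides $Z$ by $\sqrt\lambda$, so it does not change $\PP$. The pair $(S/h,R)$ converges almost surely and boundedly to a non-zero pair with equal components. For the limiting pair, Lemma \ref{L1}(a) shows that $Z_1=Z-W/2$ satisfies $\widetilde\E[|W-\tW|(Z_1-\tZ_1)]=0$. Multiplying by $Z_1$ and averaging gives $\E[|W-\tW|(Z_1-\tZ_1)^2]=0$. Therefore $\B=-(W-\tW)^2/2$ almost surely in the limit, and $\PP\to0$ by Lemma \ref{L1}(b).
\end{proof}

Between the extremes, nearly all used links can be Braess links.

\begin{cor}\label{C2}
For every $x\in(0,1)$ there are $p$, $q$ and non-degenerate uniform distributions of $\al$ and $\be$ such that the proportion of Braess links among the used links tends to $x$.
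\end{cor}

\begin{proof}
Let $\al$ be uniform on $[0,1]$ and let $p<1$. First take $\be=1$ and $q=2$, so that $h=5/2$. A node with exactly one terminal link has $|S|\ge3/2$ and $R=\operatorname{sgn}S$. Any other node has $|S|\le1$ and $R=0$. Thus $U$ takes its maximum value $p(1-p)$ throughout $[0,1]$ and vanishes beyond $h$. It follows that $\bar U<p(1-p)$ and that $m$ is strictly decreasing on $[-1,1]$. Hence $\B>0$ for any two nodes with $R=0$ and different values of $W$.

As $p\to1$, we have $\Pb(R\ne0)\to0$, while $W$ converges boundedly to a non-constant variable. So we can fix $p<1$ with $\PP(2)>x$. By Lemma \ref{L1}(b) and Fatou's lemma, this inequality persists when $\be$ is uniform on $[1,1+\sigma]$ and $\sigma$ is small. Corollary \ref{C1} then gives $q\in(0,2)$ with $\PP(q)=x$, and Theorem \ref{T2}(a) applies.
\end{proof}

The mechanism is as follows. When demand grows, the few nodes joined to $a$ but not to $d$ send extra traffic into the interior. Most of it goes to the nodes with the lowest surplus, because they are reached latest. This traffic displaces flow from the ordinary links, and a link whose flow falls as demand grows causes the paradox.

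We end this section with an example. Let $p=1$ and $\be=1$, and let $\al$ be uniform on $[0,1]$. For $q<1/2$ we have $h=\sqrt{2q}<1$, and $U(s)=\Pb(R=1,\,S>s)$ is non-increasing and not constant. So $m$ first decreases and then increases to zero, which gives $m<0$ on $(0,\infty)$. Hence $\B>0$ for two nodes with $R=0$ and surpluses of opposite signs. As $q\uparrow1/2$, we have $\Pb(R\ne0)\to0$, and $W$ tends to a symmetric variable with no atom at zero. For that variable, pairs of opposite signs contribute more than half of $\omega$. By Theorem \ref{T2}, for each fixed $q$ slightly below $1/2$, whp most used links are Braess links.

For $q>1/2$ we have $h>1$. By Lemma \ref{L4}, whp all terminal links are used in both $N$ and $N^+$. Adding their travel times gives
$$
nT(N)=nT(N^+)=2Q+\sum_{v\in V}(\al_{av}+\al_{vd}),
$$
and the same holds for nearby total flows. So every interior link, used or not, produces the pseudo-paradox. This passage from Braess' paradox to the pseudo-paradox is the one found in \cite{ZA} for the symmetric four-node network.

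\section{Proof of the Theorems}\label{Proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Assume the conclusions of Lemma \ref{L2}; the rest of the argument is deterministic. Let $t$ and $t^+$ be the node times in $N$ and $N^+$. Lemma \ref{L4} applies to both.

(a) If $\tau<-\ep$, then $|t^+_c-t^+_b|<\al_3$ for every total flow in $[Q-1,Q+1]$. The link is unused, and the equilibrium of $N^+$ is also an equilibrium of $N$. If $\tau>\ep$, then $t^+_c-t^+_b>\al_3$ and the link is used. In all cases, the net flow from $b$ to $c$ is
\begin{equation}\label{flow}
f=\delta\,(\tau_++O(\ep))/\be_3 .
\end{equation}

(b) Let $k$ be the secant weights of the links of $N$ for $t$ and $t^+$, and let $y=t^+-t$. By Lemma \ref{L4}, $k_{uv}=k^0_{uv}$ on all interior links of $N$ that are not borderline. Also, $k_{av}=X_v'(h)$ and $k_{vd}=Y_v'(h)$ for $v\notin V_0$, and $k_{uv}=g_{uv}$ on all firm links of $N$. In particular, the weights are admissible, and the links of positive weight form a connected graph.

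Subtracting the conservation equations of the two equilibria gives $Ly=f(1_b-1_c)$. Let $\chi$ solve $L\chi=\gamma np\,(1_d-1_a)$. Since $L$ is symmetric, we have the exact identity
\begin{equation}\label{rec}
\gamma np\,\bigl(T(N^+)-T(N)\bigr)=\sum_v y_v\,L\chi(v)=\sum_v\chi_v\,Ly(v)=f(\chi_b-\chi_c).
\end{equation}

To approximate $\chi$, put
$$
\hat Z_v=Z_v+\frac{k_{av}-k_{vd}-R_v}{2D(S_v)},\qquad \chi^0_a=0,\quad \chi^0_v=1-\delta\hat Z_v,\quad \chi^0_d=2 .
$$
The numbers $\hat Z_v$ are bounded, and $\hat Z_v=Z_v$ outside $V_0$. For $v\in V$,
$$
L\chi^0(v)=k_{av}-k_{vd}-\delta\sum_{u\in V}k_{uv}(\hat Z_v-\hat Z_u)+O(\delta).
$$
By Lemma \ref{L2}(b), replacing $k_{uv}$ by $k^0_{uv}$ and $\hat Z_u$ by $Z_u$ changes $O(\ep\sqrt n)$ bounded terms of the sum. Hence, by Lemma \ref{L2}(a),
$$
L\chi^0(v)=k_{av}-k_{vd}-2D(S_v)(\hat Z_v-Z_v)-R_v+O(\ep)=O(\ep).
$$
By Lemma \ref{L2}(b,c), both $L\chi^0(d)$ and $-L\chi^0(a)$ are $\gamma np+O(\ep n)$. So Lemma \ref{L3} applies to $\chi-\chi^0$ with $\xi=O(\ep)$. For $b,c\notin V_0$ it gives
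$$
\chi_b-\chi_c=\delta\bigl(Z_c-Z_b+O(\ep\log n)\bigr).
$$
Substituting this and (\ref{flow}) into (\ref{rec}), and using $\delta^2=1/(\kappa np)$, we obtain (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We apply Theorem \ref{T1} to each interior link of $N_n$, so that $N^+=N_n$. Given the terminal links, each pair $uv$ is independently a link with $\tau>0$ with probability $p\phi(0)\delta(|W_u-W_v|+O(\delta))$. Let $\mathcal E$ be a fixed symmetric Borel condition on $(W_u,Z_u)$ and $(W_v,Z_v)$. By Chebyshev's inequality and the law of large numbers for averages over pairs, whp the number of links with $\tau>0$ that satisfy $\mathcal E$ is
\begin{equation}\label{count}
\tfrac12n^2p\phi(0)\delta\,\Bigl(\E\bigl[|W-\tW|;\,\mathcal E\bigr]+o(1)\Bigr).
\end{equation}

Fix $\lambda>0$. Whp there are $O(\lambda n^{3/2})$ links with $|\tau|\le\lambda$, and $o(n^{3/2})$ links that are terminal, or short with an end in $V_0$. By Theorem \ref{T1}, any other link is used if and only if $\tau>0$. If it is used and $|Z_b-Z_c|>\lambda$, then $T(N^+)-T(N)$ has the sign of $\B_{bc}$. By (\ref{count}), the share of links with $0<|Z_b-Z_c|\le\lambda$ tends to zero with $\lambda$. Letting $\lambda\to0$, we obtain the number of used links and the lower bound $\PP(q)-o(1)$. We also obtain convergence to $\PP(q)$, provided that
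\begin{equation}\label{ties}
\Pb(W\ne\tW,\ Z=\tZ)=0 .
\end{equation}

Suppose that $\be$ has no atoms. Nodes with no open link have $W=0$, so for (\ref{ties}) it is enough to show that $Z$ has no atoms on the event that some terminal link is open. Specify which of the two links are open. On this event $R$ equals a specified one of $g_{av}$, $-g_{vd}$ and $g_{av}-g_{vd}$, say $R_0$, and $R_0$ has no atoms. Given $g_{av}$ and $g_{vd}$, the law of $S$ restricted to this event has a density bounded by a constant $C$, because $\phi$ is bounded. Hence the probability that this event occurs and $Z=z$ is at most
$$
C\int\Pb\bigl(R_0=2D(s)(z-m(s))\bigr)\,ds=0 .
$$
This proves (\ref{ties}).

Next, choose $x_0<h$ such that $\phi>0$ on $(0,x_0)$. The support of $g$ contains distinct points $g_1,g_2$ that are arbitrarily close. So we can find such points and $x_1,x_2\in(0,x_0)$ with $g_1(h-x_1)=g_2(h-x_2)$. Consider two nodes whose links from $a$ have these parameters, and whose links to $d$ both have the parameters $g_1,x_1$. They have the same $S$ and different $R$, hence the same $W$ and different $Z$. A small change of $x_1$ on the first link from $a$ gives $\B$ either sign, according to its direction. As $\B$ is continuous near these points of the support, both signs have positive probability. Thus $0<\PP(q)<1$.

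For (b), a new link between given nodes has $\tau>0$ with probability $\phi(0)\delta(|W_b-W_c|+O(\delta))$. Averaging over the pairs and discarding the same marginal cases gives the probability of the paradox. Finally, $\tau\ge-\ep$ has probability $O(\delta)$, so Theorem \ref{T1}(a) gives the probability of the pseudo-paradox.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Lemma \ref{L5} with $J=1$ gives $T(N_n)\to2h$. The rest of the proof has five steps.

\medskip\noindent{\bf\em Step 1: the function $\mu$ may be taken non-increasing.}
Given $\mu$, let $\mathcal C$ be the set of points $(x,z)\in[0,T]\times[0,1]$ such that
$$
zX(x)+(1-z)Y(T-x)\le\Lambda_\mu(X,Y)
$$
for all possible $X$ and $Y$, including the zero function. This set is compact. It contains the graph of $\mu$, and it contains $(0,1)$ because $X(0)=0$. The left-hand side is linear in $z$ and convex in $x$. So the vertical sections of $\mathcal C$ are non-empty intervals $[l(x),u(x)]$, and the horizontal sections are intervals too.

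Suppose that $x_1<x_2$ and $u(x_1)<z<l(x_2)$. The closed sets $\{u\ge z\}$ and $\{l\le z\}$ cover $[0,T]$. The first contains $0$ and $x_2$, and the second contains $x_1$. By connectedness they meet in $[0,x_1]$ and also in $[x_1,x_2]$. Their intersection is the horizontal section at height $z$, so $(x_1,z)\in\mathcal C$, a contradiction.

Hence $l(x_2)\le u(x_1)$ whenever $x_1\le x_2$. The non-increasing function $\bar\mu(x)=\inf_{x'\le x}u(x')$ therefore has its graph in $\mathcal C$, that is, $\Lambda_{\bar\mu}\le\Lambda_\mu$.

\medskip\noindent{\bf\em Step 2: a bound for all subnetworks.}
Let $T<T^*$, and choose a non-increasing $\mu$ with $\av{\Lambda_\mu}<q$. Suppose that a subnetwork has travel time at most $T$, with flows $f$ and node times $t$. Flow moves from earlier nodes to later ones, so conservation gives
$$
\sum_{v\in V}\mu(t_v)(f_{av}-f_{vd})=\sum_{u,v\in V}f_{uv}\bigl(\mu(t_u)-\mu(t_v)\bigr)\ge0 .
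$$
Also, $f_{av}\le X_v(t_v)$ and $f_{vd}\le Y_v(T-t_v)$. Therefore
$$
Q=\sum_vf_{vd}\le\sum_v\bigl[\mu(t_v)f_{av}+(1-\mu(t_v))f_{vd}\bigr]\le\sum_v\Lambda_\mu(X_v,Y_v).
$$
The last sum does not depend on the subnetwork, and by (\ref{LLN}) it is whp less than $Q$. Thus whp every subnetwork has travel time greater than $T$.

\medskip\noindent{\bf\em Step 3: duality.}
We claim that
\begin{equation}\label{dual}
q^*(T)=\sup\sum_j\min\{A_j,B_j\},\qquad A_j=\av{J_jX(x_j)},\quad B_j=\av{J_jY(T-x_j)}.
\end{equation}
The supremum is over finite lists of points $x_j\in[0,T]$ and measurable functions $J_j(X,Y)\ge0$ with sum one. For every $\mu$,
$$
\sum_j\min\{A_j,B_j\}\le\sum_j\bigl[\mu(x_j)A_j+(1-\mu(x_j))B_j\bigr]\le\av{\Lambda_\mu},
$$
which gives one inequality. For the other, take $x_j=jT/K$ for $0\le j\le K$. As the functions $J_j$ vary, the vectors $(A_j,B_j)_j$ form a bounded convex set. The minimax theorem, applied to its closure and the cube $[0,1]^{K+1}$, gives
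$$
\sup_J\sum_j\min\{A_j,B_j\}=\min_{z\in[0,1]^{K+1}}\av{\max_j\bigl[z_jX(x_j)+(1-z_j)Y(T-x_j)\bigr]}.
$$
For a minimising $z$, let $\mu(x)=z_j$, where $x_j$ is a grid point nearest to $x$. Since $X$ and $Y$ are uniformly Lipschitz, the right-hand side is at least $\av{\Lambda_\mu}-O(1/K)$. Letting $K\to\infty$ proves (\ref{dual}).

\medskip\noindent{\bf\em Step 4: the subnetwork.}
Let $T>T^*$. By (\ref{dual}), we can choose $x_j$ and $J_j$ so that the numbers $q_j=\min\{A_j,B_j\}$ have sum greater than $q$. After mixing the $J_j$ slightly with equal constants, we may assume that they are bounded away from zero. Put each node $v$ into group $j$ with probability $J_j(X_v,Y_v)$, independently, and close all links between different groups.

If $q_j>0$, then by Lemma \ref{L5} group $j$ on its own whp carries the flow $q_jnp$ in time at most $x_j+(T-x_j)+o(1)$. The groups are connected in parallel, and at equilibrium some group $j$ carries less than $q_jnp$. The shortest time through a group at equilibrium is non-decreasing in its flow. So the travel time is whp at most $T+o(1)$. As $T>T^*$ is arbitrary, this and Step 2 prove (a) and (b).

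\medskip\noindent{\bf\em Step 5: strict improvement.}
Regard $S$ and $R$ as functions of $(X,Y)$, and write $\|S\|=\av{S^2}^{1/2}$. Each hypothesis in (c) implies $\|R\|>0$. The function $R$ is not a multiple of $S$, because changing the free flow time of an open link within $(0,h)$ changes $S$ but not $R$. For small $\lambda>0$, let
$$
\psi=\lambda\bigl(R/\|R\|-S/\|S\|\bigr).
$$
This function changes sign when $X$ and $Y$ are exchanged. By the strict Cauchy--Schwarz inequality,
$$
s:=\av{\psi X(h)}=\tfrac12\av{\psi S}<0,\qquad r:=\av{\psi X'(h)}=\tfrac12\av{\psi R}>0 .
$$
Put $x=-s/\gamma>0$. In (\ref{dual}), take $T=2h$, $J_\pm=(1\pm\psi)/2$ and $x_\pm=h\pm x$; these choices are allowed when $\lambda$ is small. By convexity of $X$ and $Y$,
$$
2A_+\ge q+s+x(\gamma+r)=q+xr,\qquad 2B_+\ge q-s-x(\gamma-r)=q+xr .
$$
By symmetry, $A_-=B_+$ and $B_-=A_+$. Thus $q^*(2h)\ge q+xr>q$, and $T^*<2h$.
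\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
For $\mu:[0,T]\to[0,1]$ and $y\ge0$, put
$$
H_1(y)=\sup_x\mu(x)(x-y)_+,\qquad H_2(y)=\sup_x\,(1-\mu(x))(T-x-y)_+ .
$$
We first show that
\begin{equation}\label{const}
\inf_\mu\int_0^\ell(H_1+H_2)\,dy=\frac{T^2}{4+\pi}\qquad\text{for all }\ \ell\ge\frac{2+\pi}{4+\pi}\,T .
\end{equation}
By scaling we may take $T=2+\pi/2$. Then $\ell\ge1+\pi/2$, and the required value is $1+\pi/4$. For $0\le\theta\le\pi/2$, let
$$
\sigma=\cos\theta+\sin\theta,\qquad y(\theta)=\theta+\sin^2\theta-\sin\theta\cos\theta .
$$
We have $y'(\theta)=2\sigma\sin\theta$, so $y(\theta)$ increases from $0$ to $1+\pi/2$. At $x=1+\theta$,
$$
x-y(\theta)=\sigma\cos\theta,\qquad T-x-y(\pi/2-\theta)=\sigma\sin\theta .
$$
Substitute $y=y(\theta)$ in the integral of $H_1$ and $y=y(\pi/2-\theta)$ in the integral of $H_2$. Bounding both suprema below by their values at $x=1+\theta$, we find that $\mu$ cancels:
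$$
\int_0^\ell(H_1+H_2)\,dy\ge\int_0^{\pi/2}2\sigma^2\sin\theta\cos\theta\,d\theta
=\int_0^{\pi/2}\sin2\theta\,(1+\sin2\theta)\,d\theta=1+\frac\pi4 .
$$

To attain this bound, let $\mu=1$ on $[0,1]$, let $\mu(1+\theta)=\cos\theta/\sigma$, and let $\mu=0$ on $[1+\pi/2,T]$. Then $H_1(y)=0$ for $y\ge1+\pi/2$. For smaller $y$, the derivative of $\mu(1+\theta)(1+\theta-y)$ with respect to $\theta$ is $(y-y(\theta))/\sigma^2$. So the supremum defining $H_1(y(\theta))$ is attained at $x=1+\theta$. Since $\mu(T-x)=1-\mu(x)$, we have $H_2=H_1$. Hence equality holds in the bound, and (\ref{const}) follows.

Let $p_0=0$ and let $\al$ be uniform on $[0,1]$. By (\ref{const}) with $\ell=1$,
$$
q^*(T)=\frac{T^2\,\E g}{4+\pi}\qquad\text{for }\ T\le\frac{4+\pi}{2+\pi}.
$$
This range contains $T^*$ when $q\le\E g/4$, because $4(4+\pi)>(2+\pi)^2$. Also, $h<1$ and $q=(2h)^2\E g/8$. Thus $\rho(q)^2=8/(4+\pi)$.

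In the general case, let $T\to0$. We have $\Lambda_\mu(X,Y)=\Lambda_\mu(X,0)+\Lambda_\mu(0,Y)$ unless both free flow times are less than $T$. That event has probability $O(T^2)$, and all three terms are $O(T)$. Since $\phi=\phi(0)+O(T)$ on $[0,T]$, we obtain, uniformly in $\mu$,
$$
\av{\Lambda_\mu}=2\kappa\int_0^T(H_1+H_2)\,dy+O(T^3).
$$
By (\ref{const}), $q^*(T)\sim2\kappa T^2/(4+\pi)$. As $q\to0$, we have $T^*\le2h\to0$ and $q\sim2\kappa(2h)^2/8$. The limit follows.
\end{proof}

\section{Conclusions and Further Research}

For random networks satisfying (A), with total flow proportional to the average degree, the question of how common Braess' paradox is has a precise answer. If $p$ is fixed and the delay parameters have no atoms, a new random link almost always produces the pseudo-paradox. Among the links that carry traffic, a limiting proportion $\PP(q)$ are harmful. This proportion is small in light and in heavy traffic, but it can be arbitrarily close to one. If $p$ converges and $np/\log n\to\infty$, the best set of closures gains the factor $\rho(q)$. Both the harmful links and a nearly optimal set of closures can be read from the terminal links of the nodes concerned.

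Three cases are not covered by our proofs. The first is the effect of a single link when $p\to0$. The second is the Braess ratio when $np$ is of order $\log n$ or smaller, where the proof of Lemma \ref{L5} no longer makes interior travel negligible. The third is that of non-linear volume-delay functions such as the BPR functions. For these, the secant weights are unbounded, and the convexity used in Step 1 of the proof of Theorem \ref{T3} fails. It would also be useful to know which of the results persist in planar networks and with several origin--destination pairs.

\end{document}
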